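# Exponentially Small Batch Variance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of $n$ vectors in $\mathbb R^d$ can be estimated without bias by sampling a batch of $k$ points and dividing each point by its expected count. Importance sampling, determinantal sampling and balanced sampling guarantee variances that decay polynomially in $k$. We show that choosing the marginals together with the joint distribution gives exponential decay on every dataset. More precisely, a) a distribution without replacement whose every batch has relative error $\exp(-\Omega(k/d^4))$ can be constructed and sampled in polynomial time, for $k\le n/2$, and b) with replacement, the worst-case optimal variance is $\exp(-\Theta(k/d))$. Both results hold once $k$ exceeds a polynomial in $d$, and neither rate depends on $n$. Exponential decay is impossible with importance sampling marginals, and impossible for negatively correlated distributions such as learned $k$-DPPs.

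## 1. Introduction and related work

Stochastic gradient methods replace the mean of many vectors by a reweighted sum over a small batch. Mariet, Robinson, Smith, Sra and Jegelka [11] asked which distribution over batches of size $k$ minimizes the variance of this estimate. They expressed the variance through first- and second-order marginals and showed that recognizing valid marginals is NP-hard. They then studied importance sampling and learned determinantal point processes (DPPs). This leaves two questions: *how small is the optimal batch variance, and how small a variance can an efficient algorithm guarantee?*

The guarantees we know for general data are polynomial in $k$. Importance sampling gives relative variance at most $1/k$. Suitable DPPs improve the power under regularity assumptions [2, 15]. The cube method [5] gives $O(d/k^2)$, and recent work searches numerically for better balanced designs with the same marginals [6].

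Zero variance is possible for $d=1$, by sampling positive and negative values separately [13]. It is also possible if a point's weight may depend on the batch, by Carathéodory's theorem (see [17]). In the problem of [11], each point has one weight, fixed before sampling.

Exponentially small imbalances are known for signed sums of *independent random* vectors [8, 16]. Even there, the polynomial-time algorithm of [16] reaches only $\exp(-\Omega(\log^2k/d))$ with $k$ vectors. Our algorithm does not search for balanced subsets. It perturbs the marginals so that subsets chosen in advance become balanced.

**Contributions.** For the estimator of [11], we show:

- Importance sampling marginals and negative correlation each force polynomial variance.
- Exponentially small variance is achievable in polynomial time, without replacement, on every dataset.
- The optimal exponent with replacement is $\Theta(k/d)$, with no logarithmic gap.

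**Notation.** As in [11], $\mathcal P_{n,k}$ and $\mathcal Q_{n,k}$ are the distributions over multisets and over subsets of $[n]$ of size exactly $k$. The letter $C$ denotes absolute constants that may change between occurrences. Norms are Euclidean or operator norms unless marked. For $\Sigma\succ0$, put $|z|_\Sigma=(z^\top\Sigma^{-1}z)^{1/2}$. Throughout, $d\ge2$.

## 2. Variance reduction with free marginals

Let $x_1,\dots,x_n\in\mathbb R^d$ have mean $\mu$ and mean norm $\nu=\frac1n\sum_i\|x_i\|>0$. For $S\sim p$, let $N_i$ count the occurrences of $i$ in $S$, and let $c_i=\mathbb EN_i$. The unbiased estimate is
$$\mu_p(S)=\frac1n\sum_i\frac{N_i}{c_i}x_i .$$
We require $c_i>0$ whenever $x_i\ne0$, and omit zero vectors from the sum. The worst-case optimal variance is
$$V(d,k)=\sup_{n,\,x_1,\dots,x_n}\ \inf_{p\in\mathcal P_{n,k}}\ \mathbb E\|\mu_p(S)-\mu\|^2/\nu^2 .$$
All proofs are in Appendix A.

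### 2.1 Importance marginals and repulsion give polynomial rates

We begin with an elementary observation about the two approaches of [11].

**Proposition 1.** *(a) There are $2k$ unit vectors on which every $p\in\mathcal P_{2k,k}$ with the importance sampling marginals $c_i=1/2$ has variance at least $1/k^2$.*

*(b) For $n>k$, there are $n$ unit vectors in $\mathbb R^2$ on which every $p\in\mathcal P_{n,k}$ with $\operatorname{Cov}(N_i,N_j)\le0$ for all $i\neq j$ has variance at least $\frac1{2n^2}(\frac1k-\frac1n)$.*

Part (b) covers every $k$-DPP, however its kernel is learned. An exponential rate therefore needs both different marginals and some positive correlations.

### 2.2 Sampling without replacement in polynomial time

**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb Q^d$ and $Cd^4\log d\le k\le n/2$. There is $p\in\mathcal Q_{n,k}$ such that every batch in its support satisfies*
$$\|\mu_p(S)-\mu\|\le\nu\exp\Big(-\frac{k}{Cd^4}\Big).$$
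*Its marginals can be computed exactly in deterministic polynomial time, and it can be sampled exactly in expected polynomial time.*

Time is measured in bit operations and is polynomial in the whole input, including $d$. Thus relative error $\varepsilon$ needs only $O(d^4\log(d/\varepsilon))$ points per batch. Some upper limit on $k$ is necessary, since Proposition 1(b) applies to all of $\mathcal Q_{k+1,k}$.

The construction splits a small group of points into two halves. It then adjusts their marginals so that the two weighted sums differ by a prescribed vector. Choosing one half or the other becomes a switch that shifts the estimate. Switches of geometrically decreasing size cancel the sampling error one binary digit at a time. The adjusted marginals create rounding errors of their own, and the switches cancel these too. The idea of planting a binary expansion is inspired by gadget trapdoors for lattices [12].

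### 2.3 The optimal exponent when sampling with replacement

If running time is unrestricted, we can determine the dependence on the dimension.

**Theorem 3.** *For $k\ge Cd^{13}$,*
$$\exp(-Ck/d)\ \le\ V(d,k)\ \le\ \exp\big(-k/(Cd)\big).$$
*The upper bound holds for the squared relative error of every batch in the support. The lower bound holds already with $n=k+1$.*

For small $\varepsilon$, the necessary and sufficient batch size is therefore $\Theta(d\log(1/\varepsilon))$. The upper bound replaces the planted perturbations by random ones. The lower bound observes that the accurate batches nearly contain the marginals in their affine hull, which leaves few free parameters.

## 3. Application to SGD

The samplers of [11] query the current gradients at every iteration. For some models, one distribution serves all iterations.

**Corollary 4.** *Suppose $\nabla f_i(\theta)=\Phi(\theta)x_i$, with fixed $x_i\in\mathbb Q^d$ and a matrix $\Phi(\theta)$. The distribution of Theorem 2, computed once, gives at every $\theta$ an unbiased gradient estimate with error at most $\|\Phi(\theta)\|\,\nu\,e^{-k/(Cd^4)}$.*

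This follows by applying $\Phi(\theta)$ to $\mu_p(S)-\mu$. It covers least squares, $f_i(\theta)=\frac12(a_i^\top\theta-b_i)^2$, with $x_i=(a_ia_i^\top,b_ia_i)$.

## 4. Conclusion and future work

The optimal batch variance is exponentially small on every dataset, its worst-case exponent is $\Theta(k/d)$, and an exponential rate is attainable in polynomial time. Our constants and powers of $d$ are large, so these results do not yet give a practical sampler. We do not know whether the exponent $k/d$ is attainable in polynomial time, or how far the threshold $d^{13}$ can be lowered.

## Appendix A. Proofs

Write $\Sigma_B=I+\sum_{i\in B}x_ix_i^\top$ and $F(B)=\log\det\Sigma_B$. The *total error* of a batch is $\sum_i(N_i/c_i-1)x_i=n(\mu_p(S)-\mu)$.

### A.1 Polynomial lower bounds

*Proof of Proposition 1.* (a) Take $x_1=-e_1$ and all other vectors equal to $e_1$. The estimate is $(1-2N_1/k)e_1$. An integer variable of mean $1/2$ has variance at least $1/4$.

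(b) Take unit vectors at angles $\pi i/(2n)$, and put $y_i=x_i/c_i$. For $j\ne i$ we have $\|y_i-y_j\|\ge\|y_i\|\sin\frac\pi{2n}\ge1/(nc_i)$. The batch size is fixed, so the rows of the covariance matrix sum to zero. The mean square of the total error is therefore
$$-\frac12\sum_{i\ne j}\operatorname{Cov}(N_i,N_j)\|y_i-y_j\|^2\ \ge\ \frac1{2n^2}\sum_i\frac{\operatorname{Var}N_i}{c_i^2}.$$
Now use $\operatorname{Var}N_i\ge c_i-c_i^2$ and $\sum_i1/c_i\ge n^2/k$, and divide by $n^2$. ∎

### A.2 The polynomial-time construction

We prove Theorem 2. The basic rounding step is the cube method [5].

**Lemma 5.** *Given reals $q_i$ and vectors $y_i\in\mathbb R^d$, there are random $N_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ with $\mathbb EN=q$ and $|\sum_i(N_i-q_i)|<1$, such that $\sum_i(N_i-q_i)(y_i,1)$ is always a combination of at most $d+1$ of the $(y_i,1)$ with coefficients in $[-1,1]$.*

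*Proof.* While more than $d+1$ coordinates are fractional, take a linear dependency among their vectors $(y_i,1)$. Move $q$ along it until another coordinate becomes an integer. Choose between the two directions at random so that the mean move is zero. Then do the same with pairs of fractional coordinates, preserving only their sum. Round the last coordinate without bias. ∎

**Normalization.** Put $L=\lfloor k/(C_1d^4)\rfloor$ for a large constant $C_1$, and scale so that $\sum_i\|x_i\|_1=2^L$. We will bound the total error by $Ckd$. This suffices, because $n\nu\ge2^L/\sqrt d$, $k\le2C_1d^4L$, and $L$ is at least a large multiple of $\log d$.

We first reduce $n$. Keep $2k$ points as singleton classes. Classify the others by the coordinatewise integer part of $2^Lx_i/\|x_i\|_1$, with a separate class for zero vectors. Replace each class $B$ by its sum $x_B$. Whenever $x_B$ is sampled, output one member of $B$, with probability proportional to its $\ell_1$ norm (uniformly for the zero class). This changes the contribution $x_B/c_B$ by at most $2d\,2^{-L}\|x_B\|_1/c_B$.

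Our design for the merged instance will satisfy
$$\|x_i\|_1/c_i\le4\cdot2^L\quad\text{for all }i,\tag{1}$$
so merging adds at most $8kd$ to the total error. We may thus assume $\sum_i\|x_i\|_1\le2^L$, $n\ge2k$ and $\log n\le CdL$.

**A chain of groups.** Let $m=10^8d^2$ and $T=300d^2L$. For $C_1$ large, $m(T+1)\le k/4$. Choose disjoint $m$-sets $G_0,\dots,G_T$ in order, each by local search for the determinant, as in [10]. The search stops when no exchange with an unused point multiplies $\det\Sigma_{G_t}$ by more than $1+m^{-2}$.

Write $\Sigma_t=\Sigma_{G_t}$ and $\varphi_t=F(G_t)$. We have $\|\Sigma_t\|\le1+4^L$, so $0\le\varphi_t\le2dL$. In particular the search takes polynomial time.

**Lemma 6.** *Every point outside $G_0\cup\dots\cup G_s$ has $|x_j|^2_{\Sigma_s}\le2d/m$. For $t>s$,*
$$\varphi_t\le\varphi_s+\tfrac14,\qquad\Sigma_t\succeq e^{\varphi_t-\varphi_s-2}\,\Sigma_s .$$

*Proof.* Let $\tau_j=|x_j|^2_{\Sigma_s}$ and $\tau=\min_{i\in G_s}\tau_i\le d/m$. Exchanging the minimizer for an unused $j$ multiplies the determinant by at least $(1-\tau)(1+\tau_j)$. Hence
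$$\tau_j\le\frac{\tau+m^{-2}}{1-\tau}\le\tau+\frac{4d^2}{m^2}\le\frac{2d}m .$$
It follows that $\operatorname{tr}(\Sigma_s^{-1}\Sigma_t)\le\operatorname{tr}\Sigma_s^{-1}+m\tau+4d^2/m\le d+\frac14$.

Apply $\log\lambda\le\lambda-1$ to all eigenvalues of $\Sigma_s^{-1}\Sigma_t$ to get $\varphi_t-\varphi_s\le\frac14$. Apply it to all but the smallest to get $\varphi_t-\varphi_s\le\log\lambda_{\min}+\frac54$. ∎

Fix $s$ minimizing $\varphi_s+s/(100d)$. Then $s\le200d^2L$, and $\varphi_t\ge\varphi_s-(t-s)/(100d)$ for $t>s$.

Call $t>s$ *regular* if $\varphi_t\ge\varphi_{t-1}-1$. If $(s,t]$ contains $b$ irregular indices, Lemma 6 gives $\varphi_t\le\varphi_s-\frac34b+\frac14$. Hence $b\le(t-s)/2$, and the $j$-th regular index is at most $s+2j$. For regular $t$, Lemma 6 also gives $\Sigma_t\succeq e^{-3}\Sigma_{t-1}$, so
$$|x_i|^2_{\Sigma_t}\le\tau_*:=41d/m\qquad(i\in G_t).\tag{2}$$

**Lemma 7 (planting).** *Let $G$ be a regular group and $|g|_{\Sigma_G}\le2\sqrt d$. We can compute equal halves $G^+,G^-$ and numbers $\rho_i\in[0.99,1.01]$ such that*
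$$\Big\|\sum_{i\in G^\pm}2\rho_ix_i-\Big(\sum_{i\in G}x_i\pm g\Big)\Big\|\le8\sqrt d .$$

*Proof.* Let $v_i=\Sigma_G^{-1/2}x_i$. Pair up the points and give each pair opposite signs $\sigma_i$. For random orientations of the pairs,
$$\frac1d\Big\|\sum_i\sigma_iv_i\Big\|^2+\frac1{\tau_*d}\Big\|\sum_i\sigma_iv_iv_i^\top\Big\|_F^2$$
has mean at most $4$, by (2). This is a rational quadratic function of the signs, so conditional expectations find signs with value at most $4$. These signs define $G^\pm$. Since $4\tau_*d\le\frac14$, we have $\Sigma_{G^\pm}\succeq\Sigma_G/4$.

Put $w=\frac12(g-\sum_i\sigma_ix_i)$, so that $|w|_{\Sigma_{G^\pm}}\le4\sqrt d$. For $i\in G^\pm$ let
$$\rho_i=1\pm x_i^\top\Sigma_{G^\pm}^{-1}w .$$
Then $|\rho_i-1|\le8\sqrt{\tau_*d}\le0.01$. The vector to be bounded equals $\mp2\Sigma_{G^\pm}^{-1}w$. Its norm is at most $8\sqrt d$, since $\Sigma_{G^\pm}\succeq I$. ∎

**Switches.** By Gram–Schmidt and scaling, compute a rational basis $f_1,\dots,f_d$ that is orthogonal for $|\cdot|_{\Sigma_s}$, with $\sqrt d\le|f_a|_{\Sigma_s}\le2\sqrt d$.

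Assign the first $8dL$ regular groups, in order, to levels $j=1,\dots,L$, with eight groups for each pair $(j,a)$. Apply Lemma 7 to these eight groups with $g=2^{-j-1}f_a$. This is allowed: a level-$j$ group has index $t\le s+16dj$, so
$$|g|_{\Sigma_t}\le e^{1+0.08j}\,2^{-j}\sqrt d\le2\sqrt d .$$
Give their points the marginals $c_i=1/(2\rho_i)$. Each such group $G$ has two modes.

- When *active*, it contributes exactly $G^+$ or $G^-$ to the batch. Its weighted sum is within $8\sqrt d$ of $\sum_Gx_i\pm g$.
- When *idle*, it has fractional counts $q_i=2c_i-\frac12\in[0,1]$, to be rounded later. Its weighted sum $\sum_G(2-\rho_i)x_i$ is within $8\sqrt d$ of $\sum_Gx_i$. Its total count is $m/2+\eta_G$, where $\eta_G=\sum_G(1/\rho_i-1)$ and $|\eta_G|\le m/99$.

Pair the eight groups of each $(j,a)$ into four *switches* $(G,G')$. Order the two groups of each switch greedily so that $|\sum(\eta_G-\eta_{G'})|\le2m/99$, the sum being over all switches.

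One fair coin will decide whether all the first groups or all the second groups are active. The others are idle. Let $\Delta$ be the total count of these groups minus the sum of their marginals. It depends only on the coin, has mean zero, and satisfies $|\Delta|\le m/99$.

**Ballast.** Apply Lemma 7 with $g=0$ to the next regular group. Give it marginals $\frac12$ on $G^+$ and $\frac14$ on $G^-$, and fractional counts
$$q_i=c_i(1-\lambda\sigma_i\rho_i),\qquad\lambda=\Delta\Big/\sum_ic_i\sigma_i\rho_i .$$
The denominator is at least $m/9$, so $|\lambda|\le1/11$. These counts have mean $c_i$ and cancel $\Delta$ exactly. Their weighted sum is within $8\sqrt d$ of the group's sum, because $\|\sum_i\sigma_i\rho_ix_i\|\le8\sqrt d$.

All other groups $G_t$ are included in every batch, with $c_i=1$.

**The remaining points.** At least $7k/4$ points lie outside the groups. Lift them to $(x_i,1)$. Repeatedly remove a basis of their span in which every remaining lifted point has coefficients in $[-2,2]$. This is a barycentric spanner [1]. It is found in polynomial time by exchanges, each of which at least doubles a volume.

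Let $R_0$ be the shortest initial run of bases containing at least $3k/2$ points. It has $\ell\ge3k/(4d)$ bases. For $j\ge1$, let $R_j$ consist of the next $2^{j-1}\ell$ bases. The last block may be incomplete.

Put $h=32d^2$. For $j\ge1$, give $R_j$ the constant marginal $\min(1,h/|R_j|)$. This is at most $\frac12$ except possibly in the last block. These blocks use at most $Cd^3L\le k/4$ places in the batch. Give $R_0$ the constant marginal that makes $\sum_ic_i=k$. It lies in $[\frac14,\frac23]$.

For $i\in R_j$ with $j\ge1$, we have $1/c_i\le2^j\ell d/h$. Expanding $x_i$ in each of the $2^{j-1}\ell$ bases of earlier blocks gives $\|x_i\|_1\le2\cdot2^L/(2^{j-1}\ell)$. All other marginals are at least $\frac14$. This proves (1).

**The sampler.**

*Step 1.* Process the blocks from the last down to $R_1$, starting with $q=c$ on the last. Round the counts of $R_j$ by Lemma 5, with $y_i=x_i/c_i$. Their total is an integer, so it is preserved. The lifted rounding error $(z_j,0)$ has mean zero. It is a combination of lifted points of $R_j$ whose coefficients have absolute sum at most $2^{j+1}\ell d^2/h$.

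Divide this error equally among the bases of $R_{j-1}$, of which there are at least $2^{j-2}\ell$. This gives
$$(z_j,0)=\sum_{i\in R_{j-1}}\beta_i(x_i,1),\qquad|\beta_i|\le16d^2/h=\tfrac12,$$
with $\beta$ linear in $z_j$. Set $q_i=c_i(1-\beta_i)\in[0,1]$ on $R_{j-1}$. This cancels $z_j$, keeps the block's total count, and has $\mathbb Eq_i=c_i$.

*Step 2.* Toss the coin. Use Lemma 5 to round jointly the counts of $R_0$, the idle groups and the ballast. Together with the integer counts of all other parts, they sum to $k$. The batch will therefore have exactly $k$ distinct points.

The rounding error $z$ has mean zero given the coin. All points involved have $c_i\ge\frac14$, so Lemma 6 gives
$$|z|_{\Sigma_s}\le4(d+1)\sqrt{2d/m}\le\sqrt d .$$
Thus the coordinates of $z$ in the basis $(f_a)$ lie in $[-1,1]$.

*Step 3.* For each $a$, go through $j=1,\dots,L$. Suppose the current coordinate $\zeta$ satisfies $|\zeta|\le2^{1-j}$ and has mean zero given the coin. Round $2^j\zeta$ without bias to an adjacent integer $r\in\{-2,\dots,2\}$. Among the four switches of $(j,a)$, set a uniformly random subset of size $2-r$ to $+$, and the others to $-$.

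This replaces $\zeta$ by $\zeta-r2^{-j}$, which has absolute value at most $2^{-j}$ and mean zero given the coin. Since $\mathbb E[r\mid\text{coin}]=0$, each switch is $+$ with probability $\frac12$ given the coin.

**Conclusion.** A point in a switch has marginal $\frac12\cdot\frac12+\frac12(2c_i-\frac12)=c_i$. All other marginals are correct by construction. The total error is at most
$$8\sqrt d\,(8dL+1)+2^{-L}\sum_a\|f_a\|\le Cd^{3/2}L\le Ckd .$$

The numbers $f_a,\rho_i,c_i$ come from rational linear algebra on the input and have polynomial bit length. In Lemma 5 we use dependencies given by minors of the fixed vectors. Each move, and each passage to the next block, then adds only polynomially many bits to the common denominator of the counts. There are polynomially many such steps. All probabilities are rational and can be sampled exactly from fair bits in expected polynomial time. ∎

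### A.3 The optimal exponent: upper bound

Discard zero vectors. If $n\le k$, a fixed batch containing every point has no error, so assume $n>k$.

Let $\alpha\in(0,1)$ be an absolute constant fixed below. Put $L=k/(C_2d)$ and $\Lambda=L/\alpha$, with $C_2$ large. We may assume that $k/(d\Lambda)$ and $\Lambda/d^{12}$ exceed any required constants. Scale so that $\sum_i\|x_i\|=e^L$. It suffices to achieve total error at most $Cd\Lambda$.

We have $0\le F\le3dL$. We will use *diminishing returns*: for $Z\succeq0$, the gain $\log\det(\Sigma+Z)-\log\det\Sigma$ decreases as $\Sigma$ increases. Call a set $A$ *stable* if $F(A)-F(A\setminus B)\le\alpha|B|$ for all $B\subseteq A$.

**Lemma 8.** *There are disjoint sets $A,D$ with $|A|\le6d\Lambda$ and $|D|\le3d\Lambda$ such that every set between $A$ and $[n]\setminus D$ is stable.*

*Proof.* Let $A$ be a largest stable set with $F(A)\ge\alpha|A|/2$. Let $D$ be the set of $i$ with $F(A\cup\{i\})-F(A)>\alpha$.

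Suppose $|D|>3d\Lambda$. Then there is a minimal nonempty $B\subseteq D$ with $F(A\cup B)-F(A)\le\alpha|B|$, and $|B|\ge2$. Each proper subset $B'$ of $B$ gains at least $\alpha|B'|$ over $A$. Hence $F(A\cup B)\ge\alpha|A\cup B|/2$. Moreover $A\cup B$ is stable: delete points of $B$ first, using minimality, and then points of $A$, using diminishing returns. This contradicts the choice of $A$.

For the last claim, delete the points outside $A$ first, at cost at most $\alpha$ each. Then use the stability of $A$ and diminishing returns. ∎

The next lemma shows that stable families survive random sampling. Its deletion schedule resembles rate splitting [14].

**Lemma 9.** *Let $\Sigma=E+\sum_iw_iv_iv_i^\top$ with $E\succ0$ and $w_i>0$. Suppose deleting any set $B$ of terms lowers $\log\det\Sigma$ by at most $\frac\lambda2\sum_Bw_i$. Let $R_i\sim\mathrm{Poisson}(2\lambda w_i)$ be independent, and $Q=E+\lambda^{-1}\sum_iR_iv_iv_i^\top$. Then for all $\gamma>0$,*
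$$\mathbb E\det(I+\gamma\Sigma Q^{-1})\le(1+\gamma)^d,\qquad\mathbb E\operatorname{tr}(\Sigma Q^{-1})\le d .$$

*Proof.* For times $a_i\le0$, let $z_i(t)$ be $a_i-t$ clipped to $[0,1]$, and let $D_t=E+\sum_iw_iz_i(t)v_iv_i^\top$. Consider
$$\Psi(a)=\int_{-\infty}^0\log\frac{\det D_t}{\det\Sigma}\,dt-\lambda\sum_iw_ia_i .$$
The hypothesis gives $\Psi(a)\ge\frac\lambda2\sum_iw_i(|a_i|-1)$, so $\Psi$ has a minimizer. Its left derivatives there are nonpositive, which says
$$\int_{a_i-1}^{a_i}v_i^\top D_t^{-1}v_i\,dt\le\lambda .$$

Run independent Poisson processes $R_i(t)$ on $[a_i-1,a_i]$, with rates $w_i(\lambda+v_i^\top D_t^{-1}v_i)$. Their total intensities are at most $2\lambda w_i$. Put
$$Q_t=D_t+\lambda^{-1}\sum_iR_i(t)v_iv_i^\top,\qquad\Gamma_t=\frac{\det(Q_t+\gamma\Sigma)}{\det Q_t}.$$
Write $u=v_i^\top Q_t^{-1}v_i$ and $u'=v_i^\top(Q_t+\gamma\Sigma)^{-1}v_i\le u$. During its interval, the decrease of $z_i$ raises $\Gamma_t$ at relative rate $w_i(u-u')$. A jump of $R_i$ lowers $\Gamma_t$ by the fraction $(u-u')/(\lambda+u)$. Jumps occur at rate at least $w_i(\lambda+u)$, since $Q_t\succeq D_t$.

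So $\Gamma_t$ is a bounded supermartingale starting at $(1+\gamma)^d$. Raising the intensities to $2\lambda w_i$ only lowers $\Gamma_0$. This proves the first bound, and letting $\gamma\to0$ gives the second. ∎

**The marginals.** The points of $D$ appear once in every batch. The numbers $|x_i|^2_{\Sigma_{[n]\setminus D}}$, for $i\notin D$, sum to at most $d$. So they are at most $1/(3\Lambda)$ for two points $o,o'\notin A\cup D$. These two points will fix the batch size. Let $T=[n]\setminus(D\cup\{o,o'\})$. Then $|x_o|^2_{\Sigma_T}$ and $|x_{o'}|^2_{\Sigma_T}$ are at most $1/\Lambda$.

Adjoin the unit vectors $e_1,\dots,e_d$ as *virtual* points, to be deleted at the end. A superscript $+$ on a set means that they are added. In the manner of Lewis weights [9, 3], minimize
$$\log\det G+\frac1\Lambda\sum_{T^+}b_i,\qquad G=\sum_{T^+}\frac{x_ix_i^\top}{b_i},$$
over $b>0$ with $b_i\ge1$ on $A^+$. The minimum exists, since the objective diverges when a coordinate tends to $0$ or $\infty$.

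Put $u_i=G^{-1/2}x_i/b_i$. Optimality gives $\|u_i\|^2\le1/\Lambda$, with equality unless a constraint $b_i\ge1$ is active. Consequently
$$\sum_{T^+}b_iu_iu_i^\top=I,\qquad b_i\le\Lambda,\qquad\sum_{T^+}b_i\le8d\Lambda,\qquad I\preceq\Sigma_T\preceq\Lambda G .$$

Take independent $r_i$ uniform on $[1,2]$, and set $c_i=36b_i/r_i$ on $T^+$. Set $c_o=C_0d\Lambda$ for a large constant $C_0$. Choose $c_{o'}\ge d\Lambda$ so that the marginals of the real points sum to $k$. Define
$$y_i=G^{-1/2}\Big(\frac{x_i}{c_i}-\frac{x_o}{c_o}\Big)\quad(i\in T\cup\{o'\}),\qquad y_i=G^{-1/2}\frac{x_i}{c_i}\quad(i\text{ virtual}).$$
On $T^+$, $y_i$ equals $r_iu_i/36$ plus a vector that does not depend on $r$ and has norm at most $1/c_o$. All the $y_i$ have norm at most $\Lambda^{-1/2}$.

Put $t=C_3d^{9/2}$ with $C_3$ large. We may assume $\Lambda\ge Cd^3t^2$. Define
$$M=\frac{\Lambda}{2(80d)^2},\qquad w_i=\min(1,b_i),\qquad h_i=\lceil b_i/t\rceil .$$
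Then $w_ih_i\le2b_i$ and $w_ih_i^2\le4b_i\Lambda/t^2$.

**A random correcting set.** Let $K$ contain each point of $T$ independently with probability $\frac12$, and let $S=\sum_{K^+}b_iu_iu_i^\top$. Draw a $d$-set $K_0\subseteq K^+$ with probability $\det(U)^2\prod_{K_0}b_i/\det S$, where $U$ has columns $(u_i)_{K_0}$. This is volume sampling [4]. Let $Y$ have columns $(y_i)_{K_0}$. Let $J$ contain each $i\in T\setminus K$ independently with probability $w_i$.

For fixed $(r,K,K_0,J)$, define the auxiliary random vector
$$Z=\sum_{i\in J}s_ih_iy_i+G^{-1/2}\zeta/t,\tag{3}$$
where the $s_i=\pm\frac12$ are fair and $\zeta$ is standard Gaussian, all independent.

**Lemma 10.** *With probability at least $\frac12$ over $(r,K,K_0,J)$, all of the following hold.*

1. *$S\succeq(80d)^{-2}I$.*
2. *$\|Y^{-1}\|\le Cd^2\sqrt\Lambda$.*
3. *$\sum_Jh_i\le Cd\Lambda$, and both $\sum_Jh_i^2\|y_i\|^2$ and $\|\sum_T(1_{i\in J}-w_i/2)h_iy_i\|^2$ are at most $Cd\Lambda/t^2$.*
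4. *$Y^{-1}Z\bmod\mathbb Z^d$ has a density $f$ with $\|f\|_2^2\le3/2$.*

*Proof.* (1) For $B\subseteq T$, let $H_B=G^{-1/2}\Sigma_BG^{-1/2}$. Apply Lemma 9 to the stable set $T$, with unit weights and $\lambda=\frac12\log2$, realizing $K$ as $\{i:R_i\ge1\}$. Then $\mathbb E[Q\mid K]\preceq4\Sigma_K$, so Jensen's inequality gives $\mathbb E\operatorname{tr}(H_TH_K^{-1})\le4d$.

Let $\sigma_i=\pm1$ indicate membership of $K$, and $\Xi=\sum_T\sigma_ib_iu_iu_i^\top$. Then $\mathbb E\|H_T^{-1/2}\Xi\|_F^2\le d/\Lambda$. Except with probability $2/20$, both quantities are at most $20$ times these bounds.

We have $S\succeq H_K/\Lambda$ and $S\succeq(I+\Xi)/2$. So for a unit vector $\theta$, with $\rho=\theta^\top H_T\theta/\Lambda$,
$$\theta^\top S\theta\ge\max\Big\{\frac{\rho}{80d},\ \frac{1-\sqrt{20d\rho}}2\Big\}\ge(80d)^{-2}.$$

(2) Given $K$ satisfying (1), the Cauchy–Binet formula gives
$$\mathbb E\|U^{-1}\|_F^2\le\Big(\sum_ib_i\Big)\operatorname{tr}S^{-1}\le Cd^4\Lambda .$$
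The matrix $Y$ differs from $U\operatorname{diag}(r_i/36)$ by at most $\sqrt d/c_o\le1/\Lambda$. Markov's inequality gives (2), with further failure probability $1/20$.

(3) The three expectations satisfy these bounds. Markov's inequality gives failure probability at most $3/20$.

(4) For $r$ uniform on $[1,2]$ and all reals $a,b$,
$$\mathbb E\cos^2\!\Big(\pi\Big(\frac{ra}{36}+b\Big)\Big)\le\frac12+\frac12\Big|\frac{\sin(\pi a/36)}{\pi a/36}\Big|\le\exp\big(-\kappa(1-e^{-a^2})\big)$$
for an absolute $\kappa\in(0,\frac12]$. The right side equals $\mathbb Ee^{-Ra^2}$ for $R\sim\mathrm{Poisson}(\kappa)$. We now fix $\lambda=\kappa/8$ and $\alpha=\lambda/8$.

Let $v_i=\max(1,b_i)u_i$ and $\Sigma'=G^{-1}+\sum_Tw_iv_iv_i^\top\succeq I$. We check the hypothesis of Lemma 9 for $\Sigma'$. Put $\omega^2=\|G^{1/2}\Sigma'G^{1/2}\|\ge\|G\|$. Since $\|x_i\|/b_i\le\omega$, we have $\omega^2\le1+e^{2L}+\omega e^L$. Hence $\Sigma'\preceq e^{3L}G^{-1}$.

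First delete a set $B'$ of points with $b_i<1$. Relative to $\Sigma'$, the deleted matrix has trace at most $\sum_{B'}w_i/\Lambda$ and eigenvalues in $[0,1-e^{-3L}]$. On that interval $-\log(1-x)\le4Lx$, so the loss is at most $4\alpha\sum_{B'}w_i$. Then delete points with $b_i\ge1$. The set $\{i\in T:b_i\ge1\}$ contains $A$ and is therefore stable, so this costs at most $\alpha$ per point. Since $4\alpha=\lambda/2$, the hypothesis holds.

We bound $\|f\|_2$ by Fourier analysis, as is done in random discrepancy [7]. For $\xi\in\mathbb Z^d$ and $\theta=Y^{-\top}\xi$,
$$|\hat f(\xi)|^2=e^{-4\pi^2\theta^\top G^{-1}\theta/t^2}\prod_{i\in J}\cos^2(\pi h_i\theta^\top y_i).$$
The matrix $Y$ does not depend on $(r_i)_{i\in J}$, and $h_i|\theta^\top u_i|\ge|\theta^\top v_i|/t$. Averaging over $(r_i)_{i\in J}$ and using Parseval's identity gives
$$\mathbb E\|f\|_2^2\le\mathbb E\,\Theta(Q),\qquad\Theta(P):=\sum_{\xi\in\mathbb Z^d}e^{-\lambda\theta^\top P\theta/t^2}.$$
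Here $Q=G^{-1}+\lambda^{-1}\sum_JR_iv_iv_i^\top$, with independent $R_i\sim\mathrm{Poisson}(\kappa)$.

By Poisson summation, $\sqrt{\det P}\,\Theta(P)$ increases with $P$. So for $\gamma=1/(100d)$,
$$\Theta(Q)\le\det(I+\gamma\Sigma'Q^{-1})^{1/2}\,\Theta(\gamma I)\le1.01\det(I+\gamma\Sigma'Q^{-1}).$$
The last step uses $\|\theta\|^2\ge\Lambda\|\xi\|^2/d$ and $\Lambda\ge Cd^3t^2$.

The final bound does not involve $Y$, so we can average it over $J$. Each $i\in T$ lies in $J$ independently with probability $w_i/2$. Comparing probabilities at each positive integer shows that $R_i1_{i\in J}$ stochastically dominates $\mathrm{Poisson}(\kappa w_i/4)=\mathrm{Poisson}(2\lambda w_i)$. Lemma 9 therefore gives
$$\mathbb E\big[1_{(2)}\,(\|f\|_2^2-1)\big]\le1.01e^{0.01}-1<1/40 .$$
So (4) adds failure probability at most $1/20$. The total is at most $7/20$. ∎

**Lemma 11.** *Under (1)–(4), every $a\in\mathbb R^{K_0\cup J}$ is the mean of a random integer vector $a'$ that always satisfies*
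$$|a_i'-a_i|\le M/2\ \text{ on }K_0,\qquad|a_i'-a_i|\le4h_i\ \text{ on }J,\qquad\Big\|G^{1/2}\sum_i(a_i'-a_i)y_i\Big\|\le2 .$$

*Proof.* Write these constraints as $a'-a\in2\mathcal B$, where $\mathcal B$ is compact, convex and symmetric. We first find an integer point in $a+\mathcal B$.

With probability at least $0.9$, the vector (3) has $\|Z\|\le C\sqrt{d\Lambda}/t$ and $\|\zeta\|\le C\sqrt d$. Let $\Omega$ be the set of values of $Y^{-1}Z\bmod\mathbb Z^d$ over such outcomes. By Cauchy–Schwarz and (4), $\Omega$ has measure at least $0.81/1.5>\frac12$. Hence $\Omega-\Omega$ is the whole torus.

Round $(a_i)_{J}$ to adjacent multiples $\tilde a_i$ of $h_i$ so that $e=\sum_J(\tilde a_i-a_i)y_i$ has $\|e\|^2\le Cd\Lambda/t^2$. Independent unbiased rounding achieves this on average, by (3). Choose two outcomes $Z,Z'$ as above for which
$$a'_{K_0}=a_{K_0}-Y^{-1}(e+Z-Z')$$
is integral, and put $a_i'=\tilde a_i+(s_i-s_i')h_i$ on $J$.

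The changes are at most $2h_i$ on $J$, and at most $Cd^{5/2}\Lambda/t\le M/4$ on $K_0$. Moreover $G^{1/2}\sum_i(a_i'-a_i)y_i=(\zeta'-\zeta)/t$ has norm at most $1$. So every translate of $\mathcal B$ contains an integer point.

Now let $v$ maximize a given linear functional on $\mathcal B$. An integer point of $a+v+\mathcal B$ lies in $a+2\mathcal B$, and the functional is at least as large there as at $a$. By separation, $a$ lies in the convex hull of the integer points of $a+2\mathcal B$. ∎

**The distribution.** Fix $r$ for which (1)–(4) have probability at least $\frac12$, and draw $(K,K_0,J)$ conditioned on them. Set $a_i=M$ on $K_0$, $a_i=4h_i$ on $J$, and $a_i=0$ elsewhere.

Volume sampling includes $i\in K^+$ with probability $b_iu_i^\top S^{-1}u_i$, and conditioning at most doubles probabilities. Hence $\mathbb Ea_i\le b_i+4w_ih_i\le9b_i$. By (3), the vector $z=\sum_i(a_i-\mathbb Ea_i)y_i$ satisfies
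$$\|z\|\le2dM/\sqrt\Lambda+C\sqrt{d\Lambda}/t\le\sqrt\Lambda/72 .$$

The matrix $P=\sum_{T^+}b_iy_iu_i^\top$ is within $1/72$ of $\sum_{T^+}(r_i/36)b_iu_iu_i^\top\succeq I/36$, so $\|P^{-1}\|\le72$. Define $q_{o'}=c_{o'}$ and
$$q_i=c_i-\mathbb Ea_i-b_iu_i^\top P^{-1}z\ \ge\ 18b_i-9b_i-b_i>0\qquad(i\in T^+).$$
On $T^+\cup\{o'\}$ we then have $\mathbb E(q+a)=c$ and $\sum_i(q_i+a_i-c_i)y_i=0$.

Round $q$ to $q'$ by Lemma 5. Cancel the rounding error by subtracting $Y^{-1}\sum_i(q_i'-q_i)y_i$ from $a_{K_0}$. This correction has conditional mean zero and norm at most $Cd^3\le M/4$. Round the corrected $a$ to $a'$ by Lemma 11, and put $N=q'+a'$. Then $N$ is a nonnegative integer vector with
$$\mathbb EN=c,\qquad\sum_{T^+}N_i\le Cd\Lambda,\qquad\Big\|G^{1/2}\sum_i(N_i-c_i)y_i\Big\|\le2,$$
where $C$ does not depend on $C_0$.

Finally, delete the virtual points and set $N_o=c_o-\sum_{T\cup\{o'\}}(N_i-c_i)$. This is the integer that completes the batch to size $k$. It has mean $c_o$ and is nonnegative for $C_0$ large.

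By the definition of the $y_i$, the total error is $G^{1/2}\sum_i(N_i-c_i)y_i$ minus the virtual terms $(N_i/c_i-1)x_i$. Virtual points have norm $1$ and $c_i\ge1$. So the total error is at most $Cd\Lambda$. ∎

### A.4 The optimal exponent: lower bound

Let $n=k+1$, and draw the $x_i$ independently and uniformly from $[1,2]^d$. Put $\delta=16^{-k/(d-1)}/(Cn^{15})$. We show that, with positive probability, no $p$ has mean squared total error at most $\delta^3$.

Suppose some $p$ does. The first coordinate of $\sum_iN_ix_i/c_i$ has second moment at most $5n^2$. For each $i$, this moment is also at least $\mathbb EN_i^2/c_i^2\ge1/c_i$. Hence $c_i\ge1/(5n^2)$.

Call a batch *accurate* if its total error has norm at most $\delta$. Inaccurate batches have probability at most $\delta$. So $c$ is within $2k\delta$ of the convex hull of the accurate batches. Choose an affine basis $N^0,\dots,N^j$ of the accurate batches.

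For every affinely independent tuple of batches, fix in advance a $\delta$-net of the points of norm at most $k$ in its affine hull. It needs at most $(3k/\delta)^j$ points. Some point $\hat c$ of our tuple's net is within $3k\delta$ of $c$, so $1/(10n^2)\le\hat c_i\le k$ for all $i$. A single batch has a zero coordinate, so $j\ge1$. Replacing $c$ by $\hat c$ gives
$$\Big\|\sum_i\frac{N_i^a-N_i^0}{\hat c_i}\,x_i\Big\|_\infty\le602\,n^6\delta\qquad(a=1,\dots,j).\tag{4}$$

Now fix the tuple and $\hat c$. The integer matrix $(N_i^a-N_i^0)$ has a nonzero $j\times j$ minor. So the coefficient matrix in (4) has a minor of absolute value at least $k^{-j}$. Conditioning on the points outside this minor shows that (4) has probability at most $(1204\,n^7\delta)^{jd}$.

There are $\binom{2k}k\le4^k$ batches, and thus at most $16^{kj}$ tuples. The probability that a suitable $p$ exists is at most
$$\sum_{j\ge1}\Big[16^k\cdot\frac{3k}\delta\cdot(1204\,n^7\delta)^d\Big]^j<1,$$
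by the choice of $\delta$ and $d\le2(d-1)$.

Since $n\nu\le2n\sqrt d$, we obtain $V(d,k)\ge\delta^3/(4dn^2)$. This is at least $e^{-Ck/d}$, because $\log k\le Ck/d$ in the stated range. This completes the proof of Theorem 3. ∎
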